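# The Least Normalization that Makes Self-Attention Lipschitz, with Consequences for Graph Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

LipschitzNorm makes self-attention Lipschitz continuous by dividing the scores by an input-dependent scalar. On $n$ tokens of unit norm this scalar is $\sqrt n$, so the attention is almost uniform. We ask how small the scalar can be, and determine the answer asymptotically, constants included. For a fixed Lipschitz constant $L>1$, the least divisor is $\frac13\big(\frac{2n}{(L^2-1)\log n}\big)^{1/3}$ when all queries share it, and $\big(\frac{n}{4(L^2-1)\log^2n}\big)^{1/4}$ when each query has its own. The lower bounds hold for arbitrary functions of the input, and explicit scale-invariant normalizations match them. We also show that every such layer with a bounded Lipschitz constant approaches mean pooling on all bounded inputs of fixed dimension. Finally, for every graph, we find up to a universal factor the best Lipschitz constant of a neighbor-wise normalization that does not shrink the scores of unit vectors. On $\Delta$-regular graphs it is $\Theta(\sqrt\Delta/\log\Delta)$.

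## 1. Introduction

Dot-product self-attention is not Lipschitz continuous (Kim et al., 2021). Dasoulas, Scaman and Virmaux (2021) repaired this by dividing the scores by a scalar $c(X)$ computed from the input. Their choice, LipschitzNorm, gives a Lipschitz constant independent of the sequence length, on all inputs. A repair of this kind only changes the softmax temperature, so each query still ranks the keys in the same order.

Its cost is that the scores become very small. Dasoulas et al. give sufficient conditions on $c$, which leaves a natural question: **how much normalization is necessary?**

We answer it in terms of the *gain*, the factor that multiplies the scores when all tokens have unit norm.

| Normalization | Gain as $n\to\infty$ |
|---|---|
| LipschitzNorm | $n^{-1/2}$ |
| Best $L$-Lipschitz rule with one scalar | $\sim 3\big((L^2-1)\log n/(2n)\big)^{1/3}$ |
| Best $L$-Lipschitz rule with one scalar per query | $\sim\big(4(L^2-1)\log^2n/n\big)^{1/4}$ |

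LipschitzNorm can thus be improved by a power of $n$, even with a Lipschitz constant arbitrarily close to 1. However, no temperature rule keeps both the gain and the Lipschitz constant of order one. The reason is that one growing key forces all queries to change temperature together.

Sec. 2 reviews earlier work and Sec. 3 fixes the model. Sec. 4 states the limits of scalar normalization, Sec. 5 constructs normalizations that reach them, and Sec. 6 treats graphs. All proofs are in the supplementary material.

## 2. Related Work

**Attention and Lipschitz Continuity:** On bounded inputs, attention has a Lipschitz bound independent of $n$ but exponential in the squared radius (Geshkovski et al., 2023; Castin et al., 2024). Castin et al. also prove lower bounds by balancing one token against all the others, a device we borrow in part of Theorem 2. More recent results give local bounds (Yudin et al., 2025), 1-Lipschitz layers on restricted domains (Furuya et al., 2026), and Hölder continuity on sub-Gaussian inputs (Cole et al., 2026). These works analyze specified layers, whereas we optimize over all temperature rules.

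**Input-Dependent Temperatures:** The closest work is Dasoulas et al. (2021), whose model we use. We know of no later improvement of their gain at a length-independent global Lipschitz constant, and of no lower bound for their class of normalizations. Other members of the class include the entropy-based temperature of Veličković et al. (2024). That paper also shows that bounded scores cannot single out one token among many. Our collapse theorem assumes no bound on the scores. Pemmasani Prabakaran et al. (2026) study a different limitation of temperatures, a trade-off between covering relevant keys and suppressing the others.

**Changing the Scores:** L2 attention (Kim et al., 2021), query-key normalization (Henry et al., 2020) and scaled cosine attention (Qi et al., 2023) can reorder the keys, so they lie outside our class. Proposition 1 uses a variant of query-key normalization to show that leaving the class removes the obstruction.

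## 3. Notations and Definitions

### 3.1 Basic Notations

Vectors carry the Euclidean norm and matrices the Frobenius norm $\|\cdot\|_F$. We write $L_F(f)$ for the corresponding global Lipschitz constant. Logarithms are natural, $x_+=\max(x,0)$, and $e_1,e_2$ are the first two basis vectors.

### 3.2 Attention Models

As in Dasoulas et al., the input is $X=(Q\|K\|V)$ with $Q,K,V\in\mathbb R^{d\times n}$. We call the $3n$ columns $q_i,k_j,v_j$ *tokens*. Given scores $g_{ij}$, the output $\mathrm{Att}(X)$ has columns
$$y_i=\sum_jp_{ij}v_j,\qquad p_{ij}=\frac{e^{g_{ij}}}{\sum_l e^{g_{il}}}.$$

A *row-wise normalization* is a family $s$ of functions $s_i(X)\in[0,\infty)$. It defines the layer $\mathrm{Att}_s$ with scores
$$g_{ij}=s_i(X)\langle q_i,k_j\rangle .$$
The divisor is $c_i=1/s_i$, and $s_i=0$ gives uniform weights. The normalization is *global* if $s_1=\dots=s_n$. We assume no continuity, symmetry or homogeneity. Inputs whose values are all equal show that $L_F(\mathrm{Att}_s)\ge1$.

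### 3.3 Gain

An input is *unit* if all its tokens have norm 1. The *gain* of $s$ is the infimum of $s_i(X)$ over all $i$ and all unit inputs. Let $\beta_{\rm glob}(n,L)$ and $\beta_{\rm row}(n,L)$ be the suprema of the gain over global and row-wise normalizations with $L_F(\mathrm{Att}_s)\le L$.

LipschitzNorm divides by the largest pairwise product of $\|Q\|_F$, $\max_j\|k_j\|$ and $\max_j\|v_j\|$, so its gain is $n^{-1/2}$. The general criterion of Dasoulas et al. cannot certify a better order. With their parameter $\alpha$, condition (2) of their Theorem 2 forces $c(X)\ge\sqrt n/\alpha$ when all tokens equal $e_1$.

## 4. The Limits of Scalar Normalization

**Derivative of Attention Models:** We use the standard covariance form of the derivative (see Kim et al., 2021; Castin et al., 2024). Dots denote derivatives along a path of inputs.

**Lemma 1.** *Suppose $g_{ij}=\phi_i\langle\tilde q_i,\tilde k_j\rangle$ with $\phi_i\ge0$. Put $A_i^2=\sum_jp_{ij}\|v_j\|^2$ and $B_i^2=\sum_jp_{ij}\|\tilde k_j\|^2$. Then*
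$$\Big\|\dot y_i-\sum_jp_{ij}\dot v_j\Big\|\le |\dot\phi_i|\|\tilde q_i\|A_iB_i+\phi_i\|\dot{\tilde q}_i\|A_iB_i+\phi_i\|\tilde q_i\|A_i\Big(\sum_jp_{ij}\|\dot{\tilde k}_j\|^2\Big)^{1/2}.\tag{1}$$

**Effect of an Outlier:** A query facing one very large key either gives it most of the weight, or uses a temperature at which the other keys look alike. The next lemma covers both cases. Think of $p$ as the weight of the outlier and $x$ as the scale of the other scores.

**Lemma 2.** *Let $x\ge0$, $T>0$, $n\ge1$ and $0<p<1$. If $p/(1-p)\ge e^{xT}/n$, then*
$$(1-p)\,x\le\frac{1+\log\max(1,np)}{T}.$$

Adding a few outliers is a small perturbation of a long input. A Lipschitz layer must therefore behave almost as if they were already present.

**Theorem 1.** *Let $s$ be any row-wise normalization with $L_F(\mathrm{Att}_s)\le L$. For every input whose keys and values have norm at most $R$, with $\bar v=\frac1n\sum_jv_j$,*
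$$\Big(\frac1n\sum_i\|y_i-\bar v\|^2\Big)^{1/2}\le10\,R\sqrt{L\log(en)}\,\Big(\frac dn\Big)^{1/4}.$$

For bounded $L$ and $d=o(n/\log^2n)$, the layer thus converges to mean pooling in this root-mean-square sense, uniformly on bounded inputs.

**The Optimal Gain:** For $L>1$, set
$$\lambda=\sqrt{\frac{L^2-1}{n}},\qquad b_{\rm glob}=\Big(\frac{27}{2}\lambda^2\log n\Big)^{1/3},\qquad b_{\rm row}=(2\lambda\log n)^{1/2}.$$

**Theorem 2.** *Fix $L>1$. As $n\to\infty$, uniformly in $d\ge2$,*
$$\beta_{\rm glob}(n,L)\sim b_{\rm glob},\qquad\beta_{\rm row}(n,L)\sim b_{\rm row}.$$

The constants have a simple informal explanation. Lowering $s$ moves all $n$ outputs, so $s$ can fall by at most about $\lambda t$ when the input moves a distance $t$. Two kinds of outlier force it to fall.

- A key of norm $t$ gets weight about $e^{st}/n$ from every query. It creates a large derivative once this weight exceeds $n^{-1/2}$, that is, once $st>\frac12\log n$.
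- A global normalization must also handle one query and one key of norm $t/\sqrt2$ each. They create a large derivative when $st^2/2$ crosses $\log n$.

The optimal gain is the largest $b$ for which the line $s=b-\lambda t$ stays below the relevant curve. Indeed,
$$\max_{t\ge0}\,(b_{\rm row}-\lambda t)\,t=\tfrac12\log n,\qquad\max_{t\ge0}\,(b_{\rm glob}-\lambda t)\,\frac{t^2}{2}=\log n.\tag{2}$$

## 5. The *OutlierNorm* Normalization

We now turn this line into a normalization. Let $\sigma=\|X\|_F/\sqrt{3n}$ be the root-mean-square token norm, and let $r=\lceil\log^3n\rceil$. Define
$$t(X)=\frac1\sigma\Big(\text{sum of the $r$ largest squared token norms}\Big)^{1/2}.$$
Fix $0<\epsilon<1$. For $X\ne0$, the two versions of OutlierNorm are
$$s^{\rm glob}(X)=\frac{(1-\epsilon)\,(b_{\rm glob}-\lambda t(X))_+}{\sigma^2},\qquad s_i^{\rm row}(X)=\frac{(1-\epsilon)\,(b_{\rm row}-\lambda t(X))_+}{\sigma\max(\sigma,\|q_i\|)}.$$
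Both are set to 0 at $X=0$.

**Theorem 3.** *Fix $L>1$ and $0<\epsilon<1$. For $n\ge n_0(L,\epsilon)$ and every $d$, both versions satisfy $L_F(\mathrm{Att}_s)\le L$. Their gains are $(1-\epsilon-o(1))\,b_{\rm glob}$ and $(1-\epsilon-o(1))\,b_{\rm row}$.*

As with LipschitzNorm, rescaling $X$ leaves the scores unchanged. The improvement also extends well beyond unit inputs: $\lambda t(X)$ is negligible in both numerators whenever all token norms are at most $n^{1/7}\sigma$.

**Complexity:** Computing $s$ takes the token norms and one selection of the $r$ largest, which costs $O(nd)$ per head.

**Normalizing the Keys:** The obstruction disappears if the divisor may depend on the key. The following is a scale-invariant form of the normalization of Henry et al. (2020). Its proof adapts the usual bounded-score estimate.

**Proposition 1.** *The layer with scores*
$$g_{ij}=\frac{\langle q_i,k_j\rangle}{\max(\sigma,\|q_i\|)\max(\sigma,\|k_j\|)}$$
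*and output 0 at $X=0$ has $L_F\le21$ for all $n$ and $d$. On unit inputs, $g_{ij}=\langle q_i,k_j\rangle$.*

## 6. Graph Attention

Let $G$ be a directed graph on $n$ nodes. Node $i$ takes its softmax over a nonempty neighborhood $N(i)$ of size $n_i$. On graphs, Dasoulas et al. compute their norms separately in each neighborhood. The resulting normalization has gain 1, so we ask the converse question: what Lipschitz constant does this gain require?

Let $L^*(G)$ be the infimum of $L_F(\mathrm{Att}_s)$ over row-wise normalizations of gain at least 1. Define
$$\kappa(G)=\max_{j}\ \max_{1\le D\le n}\frac{\sqrt{\#\{i:\ j\in N(i),\ n_i\le D\}}}{\log(1+D)}.$$

**Theorem 4.** *There is a universal constant $C$ such that, for every $G$ and every $d\ge2$,*
$$\frac{\kappa(G)}{300}\le L^*(G)\le C\,\kappa(G).$$
*The upper bound is achieved with $s_i$ depending only on $q_i$ and the keys and values in $N(i)$. Both bounds also hold for linear scores, where all queries equal a fixed unit vector and the input is $K=V$.*

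On a $\Delta$-regular graph, $\kappa=\sqrt\Delta/\log(1+\Delta)$. Hence the size-independent guarantee for global LipschitzNorm does not extend to its neighbor-wise version. Applying that guarantee node by node gives $O(\sqrt\Delta)$, and Theorem 4 shows that the best rule improves this bound by exactly a logarithmic factor. For the causal mask $N(i)=\{1,\dots,i\}$, we get $L^*=\Theta(\sqrt n/\log n)$. The lower bound uses only tokens of norm $O(\log n)$.

## 7. Conclusion

A fixed Lipschitz constant requires a divisor of order $(n/\log n)^{1/3}$ with one temperature, and $n^{1/4}/\sqrt{\log n}$ with one per query. Explicit rules attain both, and normalizing each key avoids the loss altogether.

These results concern global Lipschitz constants in the Frobenius norm. Theorems 1 and 2 treat $Q,K,V$ as independent inputs, and the lower bounds do not apply when tokens are confined to a fixed ball. Theorems 2 and 3 are asymptotic, and we make no claim about training performance.

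# Supplementary Material

## 8. Proofs

If signs $\xi_j\in\{\pm1\}$ have mean $m$, then
$$\frac{\sum_j\xi_je^{x\xi_j}}{\sum_je^{x\xi_j}}=\tanh(x+\operatorname{artanh}m),\tag{3}$$
with the obvious meaning when $m=\pm1$. This is at most $x$ when $m\le0\le x$.

### 8.1 Proof of Lemma 1

Differentiating the softmax gives
$$\dot y_i=\sum_jp_{ij}\dot v_j+\sum_jp_{ij}(v_j-y_i)\dot g_{ij}.\tag{4}$$
Since $\sum_jp_{ij}\|v_j-y_i\|^2\le A_i^2$, Cauchy–Schwarz bounds the last sum by $A_i(\sum_jp_{ij}\dot g_{ij}^2)^{1/2}$. Expand $\dot g_{ij}$ by the product rule and apply Minkowski's inequality. ∎

### 8.2 Proof of Lemma 2

The hypothesis gives $xT\le\log(np)+\log\frac1{1-p}$. Multiply by $1-p$ and use $(1-p)\log\frac1{1-p}\le1$. ∎

### 8.3 Proof of Theorem 1

Assume $R>0$, and put $\ell=\log(en)$ and $\rho=L\ell\sqrt{d/n}$. We must prove the bound $10R\sqrt\rho$. The bound $2R$ is trivial, so we may assume $\sqrt\rho<1/5$. In particular $n>6$.

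Let $\bar v'$ be the mean of $v_7,\dots,v_n$, so that $\|\bar v-\bar v'\|\le12R/n$. Let $T=R\ell/\sqrt\rho$, and let $\gamma_1,\gamma_2,\gamma_3$ be independent standard Gaussian vectors. Form $X'$ by replacing the first six keys by $\pm T\gamma_1,\pm T\gamma_2,\pm T\gamma_3$ and the first six values by $\bar v'$. Then
$$\mathbb E\|X'-X\|_F^2\le6dT^2+30R^2.$$

Let $y_i'$ be the outputs at $X'$. If $q_i=0$, then $y_i'=\bar v'$. Otherwise put
$$x=s_i(X')\|q_i\|R,\qquad\Gamma=\frac TR\max_{l\le3}\frac{|\langle\gamma_l,q_i\rangle|}{\|q_i\|},$$
and let $p$ be the total weight of the six new keys. The old keys have scores in $[-x,x]$ and one new key has score $x\Gamma$. Hence $p/(1-p)\ge e^{x(\Gamma-1)}/n$.

Consider the softmax average over the old keys alone, and scale their scores linearly from zero to their actual values. By (4), this average moves from $\bar v'$ by at most $Rx$. Therefore $\|y_i'-\bar v'\|\le(1-p)Rx$, and
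$$\|y_i'-\bar v'\|\le2R\ell/\Gamma.$$
For $\Gamma\ge2$ this follows from Lemma 2, and for $\Gamma<2$ from the trivial bound $2R$.

The three normalized inner products are independent standard Gaussians. Their largest square is at least a third of the sum of their squares, and $\mathbb E[1/\chi_3^2]=1$. Thus $\mathbb E\,\Gamma^{-2}\le3R^2/T^2$. The triangle inequality in $L^2$ now gives
$$\Big(\frac1n\sum_i\|y_i-\bar v\|^2\Big)^{1/2}\le\frac{L(T\sqrt{6d}+\sqrt{30}R)}{\sqrt n}+\frac{2\sqrt3R^2\ell}{T}+\frac{12R}n\le6R\sqrt\rho+18R\rho\le10R\sqrt\rho.\qquad∎$$

### 8.4 Proof of Theorem 2

The lower bounds on the optimal gains follow from Theorem 3 by letting $\epsilon\to0$. We prove the upper bounds.

Let $s$ have gain $\beta$ and $L_F(\mathrm{Att}_s)\le L$. All error terms below are uniform in $s$ and $d$. Put $\theta=(L^2-1)^{-1/2}$, so that
$$L\sqrt{1+\theta^2}-\theta=\sqrt{L^2-1}=\lambda\sqrt n.\tag{5}$$
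Let $\xi_j=(-1)^j$ for $j<n$. These signs have sum $0$ or $-1$.

**Row-wise case.** Let $X_0$ be the unit input with all $q_i=e_1$, with $k_j=v_j=\xi_je_1$ for $j<n$, and with $k_n=v_n=e_1$. By (3), every output has first coordinate at least $\tanh\beta$. Every second coordinate is 0.

Set
$$T=\sqrt{\frac{\log n}{2\lambda}},\qquad w=\frac T{\log n},\qquad\tau=\frac{\theta T}{\sqrt n}.$$
Form $X_1$ by setting $k_n=(1+T)e_1$ and $v_n=we_2$, and then subtracting $\tau e_1$ from every value. Then
$$\|X_1-X_0\|_F\le\sqrt{T^2+n\tau^2}+w+1=\big(\sqrt{1+\theta^2}+o(1)\big)T.$$

Let $p_i$ be the weight that query $i$ gives to key $n$ at $X_1$. The second coordinate of output $i$ is $p_iw$, so the Lipschitz bound gives $(\sum_ip_i^2)^{1/2}=O(\log n)$. Hence $\sum_ip_i=O(\sqrt n\log n)$.

By (3), the first coordinate of output $i$ is at most $(1-p_i)s_i(X_1)-\tau$. Also $p_i/(1-p_i)\ge e^{s_i(X_1)T}/n$. By Lemma 2 and Jensen's inequality, the average first coordinate is at most
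$$\frac{1+\log(1+\sum_ip_i)}T-\tau\le\frac{(\frac12+o(1))\log n}T-\tau.$$
This average differs between $X_0$ and $X_1$ by at most $L\|X_1-X_0\|_F/\sqrt n$. Using (5),
$$\tanh\beta\le(1+o(1))\Big(\lambda T+\frac{\log n}{2T}\Big)=(1+o(1))\,b_{\rm row}.$$
Since $b_{\rm row}\to0$, we get $\beta\le(1+o(1))b_{\rm row}$.

**Global case.** Write $b=b_{\rm glob}$, $T=2b/(3\lambda)$ and $\eta=(\log n)^{-1/2}$. Then $T\to\infty$, $T=o(\sqrt n)$ and $bT^2/6=\log n$. Fix $0<\delta<1$ and suppose $\beta\ge(1+\delta)b$. We derive a contradiction for large $n$.

For $0\le t\le T$, put $\tau(t)=\theta t/\sqrt n$ and $w(t)=1+\eta t$. Define $X(t)$ by
$$q_j=e_1,\qquad k_j=\xi_je_1,\qquad v_j=(\xi_j-\tau)e_1\qquad(j<n),$$
$$q_n=k_n=(1+t/\sqrt2)\,e_2,\qquad v_n=we_2-\tau e_1.$$
This path starts at a unit input and has speed $\sqrt{1+\theta^2+\eta^2}$. Write $s(t)=s(X(t))$.

*Step 1: $s$ decreases slowly.* The first $n-1$ outputs all have first coordinate $f(s(t))-\tau(t)$, where
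$$f(x)=\frac{\sum_{j<n}\xi_je^{x\xi_j}}{1+\sum_{j<n}e^{x\xi_j}}.$$
The derivative $f'$ is a positive variance. Since $f(s(t))$ is Lipschitz, so is $s(t)$ on $[0,T]$. As $n\to\infty$, $f$ and $f'$ converge uniformly on $[0,1]$ to $\tanh$ and $\tanh'$.

Theorem 1, applied to the layer restricted to tokens in $\mathrm{span}(e_1,e_2)$, gives $f(s(0))=o(1)$. The Lipschitz bound gives, almost everywhere,
$$\sqrt{n-1}\,\Big|f'(s)s'-\frac\theta{\sqrt n}\Big|\le L\sqrt{1+\theta^2+\eta^2}.$$
As $T=o(\sqrt n)$, it follows that $f(s(t))=o(1)$ on $[0,T]$. Hence $s(t)=o(1)$ and $f'(s(t))=1-o(1)$. The last display and (5) then give
$$s'(t)\ge-(1+o(1))\lambda.$$

*Step 2: the last score increases quickly.* Since $\lambda T=2b/3$, Step 1 gives $s(t)\ge(1+2\delta)b/3$ on $[0,T]$ for large $n$. Therefore, almost everywhere,
$$\frac{s'}s\ge-\frac{2+o(1)}{(1+2\delta)T}\ge-\frac2{(1+\delta)(t+\sqrt2)}.$$
The score $z=g_{nn}=s(t)(t+\sqrt2)^2/2$ thus satisfies
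$$z'\ge\frac{\delta z}{t+\sqrt2},\qquad z(0)=o(1),\qquad z(T)\ge(1+2\delta)\log n.$$

*Step 3: the last output moves too fast.* The second coordinate of $y_n$ is $pw$, where $p=e^z/(e^z+n-1)$. By continuity, $|z-\log(n-1)|<1$ on a nonempty open interval, and there $p(1-p)\ge1/6$. Since $w\ge\eta(t+\sqrt2)$, almost everywhere on this interval
$$(pw)'\ge p(1-p)z'w\ge\frac{\delta\eta z}6=\Big(\frac\delta6-o(1)\Big)\sqrt{\log n}.$$
The Lipschitz bound gives $(pw)'\le L\sqrt{1+\theta^2+\eta^2}=O(1)$, a contradiction. ∎

### 8.5 Proof of Theorem 3

We treat both versions together. Let $b$ be $b_{\rm glob}$ or $b_{\rm row}$, and put $\phi=(1-\epsilon)(b-\lambda t)_+$. Unit inputs have $\sigma=1$ and $t=\sqrt r$. Since $\lambda\sqrt r=o(b)$, the gains are as stated.

**Reductions.** The layer is continuous at 0 and locally Lipschitz elsewhere, so it suffices to bound its derivative almost everywhere. We may assume that the token norms are distinct, that $t\ne b/\lambda$, and that $\|q_i\|\ne\sigma$ for all $i$. By homogeneity, take $\sigma=1$. If $t>b/\lambda$, the layer is locally mean pooling and its derivative has norm 1. So assume $t<b/\lambda$.

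Differentiate in a direction $H$ with $\|H\|_F=1$. All error terms below are uniform in $X$, $H$ and $d$. The scores are $\phi\langle\tilde q_i,\tilde k_j\rangle$ with $\tilde k_j=k_j/\sigma$. Here $\tilde q_i$ is $q_i/\sigma$ in the global case, and the projection of $q_i/\sigma$ onto the unit ball in the row-wise case.

The derivative of $X/\sigma$ is $H-X\langle X,H\rangle/\|X\|_F^2$, which has norm at most 1. Let $S$ be the set of the $r$ largest tokens, and let $H_S$, $H_{S^c}$ be the corresponding parts of $H$. Since $t=o(\sqrt n)$,
$$\sum_i\|\dot{\tilde q}_i\|^2+\sum_j\|\dot{\tilde k}_j\|^2\le1,\qquad|\dot t|\le\min\{1,\ \|H_S\|_F+o(1)\}.\tag{6}$$
Let $\sigma_Q,\sigma_K,\sigma_V$ be the root-mean-square norms of the queries, keys and values. Their squares sum to 3, so $\sigma_Q\sigma_K\sigma_V\le1$.

**The weights.** Let $J=\{j:k_j\in S\}$, and define $I$ and $h$ as follows.

- In the global case, $I=\{i:q_i\in S\}$ and $h=(1-\epsilon)\log n$.
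- In the row-wise case, $I=\{1,\dots,n\}$ and $h=\frac12(1-\epsilon)\log n$.

On $I\times J$, the absolute scores are at most $\phi t^2/2$ in the global case and $\phi t$ in the row-wise case. By (2), they are at most $h$. Every token has norm at most $t$, and those outside $S$ have norm at most $t/\sqrt r$. So off $I\times J$ we have $|g_{ij}|\le2h/\sqrt r=o(1)$.

Since $re^h=o(n)$, every softmax denominator is $(1+o(1))n$. With $\pi=2e^h/n$, we obtain
$$p_{ij}\le\pi\ \text{ everywhere},\qquad p_{ij}=\frac{1+o(1)}n\ \text{ off }I\times J.$$
The definitions of $b$ and $h$ give
$$\text{global: }\ \pi=2n^{-\epsilon},\quad bt^2=O(\log n);\qquad\quad\text{row-wise: }\ \pi=2n^{-(1+\epsilon)/2},\quad\pi t^2+nb^2\pi=o(1).\tag{7}$$

**The value term.** In both cases,
$$\Big(\sum_{i,j}(p_{ij}-1/n)^2\Big)^{1/2}\le o(1)+\pi\sqrt{r|I|}=o(1).$$
The matrix with columns $\sum_jp_{ij}\dot v_j$ therefore has norm at most
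$$n^{-1/2}\Big\|\sum_j\dot v_j\Big\|+o(1)\le\|H_{S^c}\|_F+\sqrt{r/n}+o(1).$$

**The score terms.** Any $r$ tokens have total squared norm at most $t^2$. Hence, in Lemma 1,
$$A_i^2\le\sigma_V^2+o(1)+\pi t^2\mathbf 1_{i\in I},\qquad B_i^2\le\sigma_K^2+o(1)+\pi t^2\mathbf 1_{i\in I}.$$
Call row $i$ *exceptional* if we are in the global case and $i\in I$.

For an exceptional row, use $\|\tilde q_i\|\le t$, $|\dot\phi|\le\lambda$ and $\lambda t+\phi\le b$. By (7), the right side of (1) is at most
$$b(4+\pi t^2)+bt\sqrt{\pi(4+\pi t^2)}\le2b(4+\pi t^2)=O(b+\pi\log n).$$
There are at most $r$ such rows, so together they contribute $o(1)$.

For the other rows, (7) gives $A_i,B_i\le2$ and $A_iB_i\le\sigma_K\sigma_V+o(1)$. We bound the $\ell_2$ norm, over these rows, of each term in (1).

1. The first is at most $|\dot\phi|\sqrt n\,\sigma_Q(\sigma_K\sigma_V+o(1))$. By (6), this is at most $(1-\epsilon)\sqrt{L^2-1}\,\|H_S\|_F+o(1)$.
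2. The second is at most $4b=o(1)$.
3. The square of the third is at most $4b^2\sum_i\|\tilde q_i\|^2\max_jp_{ij}$, summed over these rows. This is at most $24b^2$ in the global case and $4nb^2\pi$ in the row-wise case. Both are $o(1)$.

Adding all contributions and applying Cauchy–Schwarz, the derivative has norm at most
$$\|H_{S^c}\|_F+(1-\epsilon)\sqrt{L^2-1}\,\|H_S\|_F+o(1)\le\sqrt{1+(1-\epsilon)^2(L^2-1)}+o(1).$$
This is less than $L$ for large $n$. ∎

### 8.6 Proof of Proposition 1

As in Sec. 8.5, it suffices to bound the derivative at $\sigma=1$ in a unit direction. Apply Lemma 1 with $\phi_i=1$, taking $\tilde q_i,\tilde k_j$ to be the projections of $q_i/\sigma,k_j/\sigma$ onto the unit ball. The first inequality in (6) still holds.

The scores lie in $[-1,1]$, so $p_{ij}\le e^2/n$, $A_i\le e\sqrt3$ and $B_i\le1$. The value term has norm at most $e$ by Jensen's inequality. The query and key terms have norms at most $e\sqrt3$ and $e^2\sqrt3$. The sum is less than 21. ∎

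### 8.7 Proof of Theorem 4

**Lower bound.** Let $j$ and $D$ attain $\kappa=\kappa(G)$, and put $U=\{i:j\in N(i),\ n_i\le D\}$. Draw independent uniform signs $\xi_l$ for $l\ne j$, and let $\Sigma_i=\sum_{l\in N(i)\setminus\{j\}}\xi_l$. Call $i\in U$ *good* if $-1-n_i/2\le\Sigma_i\le0$. By symmetry and Chebyshev's inequality, this has probability at least
$$\frac12-\frac{n_i-1}{2(1+n_i/2)^2}\ge\frac13.$$
Fix signs for which at least $|U|/3$ nodes are good.

Let $X_0$ have all queries equal to $e_1$, with $k_l=v_l=\xi_le_1$ for $l\ne j$ and $k_j=v_j=e_1$. Form $X_1$ by setting $k_j=v_j=(1+T)(e_1+e_2)$, where $T=10\log(1+D)$. Then
$$\|X_1-X_0\|_F\le2(1+T)\le23\log(1+D).$$

Let $i$ be good. At $X_0$, the signs in $N(i)$ have mean at least $-1/2$, and $s_i\ge1$. By (3),
$$\langle y_i(X_0),e_1-e_2\rangle\ge\tanh\big(1-\operatorname{artanh}\tfrac12\big)>0.4.$$
At $X_1$, the value $v_j$ is orthogonal to $e_1-e_2$. If $n_i\ge2$, then (3) and Lemma 2 give
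$$\langle y_i(X_1),e_1-e_2\rangle\le(1-p_{ij})\,s_i(X_1)\le\frac{1+\log D}T\le0.2.$$
If $n_i=1$, the inner product is 0. Each good output thus moves by at least $0.2/\sqrt2$, and
$$L_F(\mathrm{Att}_s)\ge\frac{0.2\sqrt{|U|/6}}{23\log(1+D)}\ge\frac\kappa{300}.$$

**Upper bound.** Put $u_j=\max(\|k_j\|,\|v_j\|)$ and $\ell_i=1+\frac1{16}\log n_i$. Define
$$t_i=\max\Big\{\max_{j\in N(i)}\frac{u_j}{\ell_i},\ \ \frac14\log\Big(\frac1{n_i}\sum_{j\in N(i)}e^{4u_j}\Big)\Big\},$$
$$\phi_i=\min\{1,(2-t_i)_+\},\qquad s_i=\frac{\phi_i}{\max(1,\|q_i\|)}.$$
Unit inputs have $t_i=s_i=1$, so the gain is 1.

Below, $C$ denotes universal constants. Grouping the degrees dyadically gives, for every $j$,
$$\sum_{i:\,j\in N(i)}n_i^{-1/2}\le\sum_{a\ge0}2^{-a/2}\kappa^2\log^2(1+2^{a+1})\le C\kappa^2.\tag{8}$$
The left side has average $\frac1n\sum_i\sqrt{n_i}\ge1$ over $j$. Hence also $1\le C\kappa^2$.

Move along a line segment at unit speed. All the functions above are locally Lipschitz, so they are simultaneously differentiable at almost every time. At such a time, a maximum has the derivative of any term attaining it. Moreover $\sum_j\dot u_j^2\le1$, and $\dot\phi_i=0$ unless $1<t_i<2$.

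Suppose $t_i<2$. Then for $j\in N(i)$,
$$e^{4u_j}\le e^8\sqrt{n_i},\qquad\frac1{n_i}\sum_{l\in N(i)}e^{4u_l}\le e^8,\qquad\frac1{n_i}\sum_{l\in N(i)}u_l\le2.\tag{9}$$
Since $|g_{il}|\le u_l$, Jensen's inequality bounds the softmax denominator below by $e^{-2}n_i$. Thus $p_{ij}\le e^{u_j+2}/n_i$. By (9), $p_{ij}\le Cn_i^{-1/2}$ and $\sum_jp_{ij}u_j^2\le C$. Lemma 1, with $\tilde q_i=q_i/\max(1,\|q_i\|)$ and $\tilde k_j=k_j$, yields
$$\|\dot y_i\|^2\le C\Big(\dot\phi_i^2+\|\dot q_i\|^2+n_i^{-1/2}\sum_{j\in N(i)}\big(\|\dot k_j\|^2+\|\dot v_j\|^2\big)\Big).$$
This also holds when $t_i\ge2$, since then $\phi_i=\dot\phi_i=0$.

By (8), it remains to prove $\sum_i\dot\phi_i^2\le C\kappa^2$. Only rows with $1<t_i<2$ matter, and for them $\dot\phi_i=-\dot t_i$. They are of two kinds.

1. *The logarithmic term attains $t_i$.* Then $\dot t_i$ is an average of the $\dot u_j$ with weights proportional to $e^{4u_j}$. By (9), these weights are at most $e^8n_i^{-1/2}$. Jensen's inequality and (8) show that these rows contribute at most $C\kappa^2$.

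2. *Otherwise, $t_i=u_j/\ell_i$ for some $j\in N(i)$.* Assign $i$ to one such $j$. Then $u_j/2<\ell_i<u_j$. The upper inequality gives $\log(1+n_i)\le16u_j$, so at most $256\kappa^2u_j^2$ rows are assigned to $j$. The lower inequality gives $\dot t_i^2\le4\dot u_j^2/u_j^2$ for each of them. These rows contribute at most $1024\kappa^2\sum_j\dot u_j^2\le1024\kappa^2$.

Therefore $\sum_i\|\dot y_i\|^2\le C\kappa^2$, and integrating along the segment proves the upper bound.

**Linear scores.** Choose coordinates in which the fixed query is $e_1$. Both inputs in the lower bound have this query and satisfy $K=V$, and counting $K=V$ only once decreases their distance. The upper bound follows by restriction, at the cost of a factor $\sqrt2$. ∎
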